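# Temporal horizons in forecasting limit cycles: a stretched-exponential law

Claude

*Autonomous unpublished manuscript*

## Abstract

How hard can it be to train an autoregressive model on a plain oscillation? Vilimelis Aceituno et al. (2025) state that, near a well-fitted model, the roughness of the $K$-step loss grows exponentially in $K$ for chaotic systems and linearly for limit cycles. We determine the worst-case rate for limit cycles. Among models whose values and Jacobians are within $\epsilon$ of the truth, the largest number of deep local minima along a line is $\exp(\Theta(\epsilon N))$. Here $N\ge\sqrt K$ is explicit, depends on the continued fraction of the sampling step, and equals $K^{1/2+o(1)}$ for almost every step. The query complexity of training has the same order. Both lower bounds hold for every attracting hyperbolic limit cycle, with a strictly convex one-step loss. For badly approximable steps, controlling the Jacobian in the $a$-Hölder norm changes the rate to $\exp(\Theta(\epsilon K^{(1-a)/2}))$ for $a<1$. Nearly linear growth returns only at $a=1$.

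## 1 Introduction

Autoregressive forecasters are often trained on rollouts of $K$ steps. A larger $K$ exposes errors that accumulate slowly, but it also makes the loss harder to minimize. Choosing $K$ requires knowing how quickly this difficulty grows.

Vilimelis Aceituno et al. (2025) tie the answer to the system being forecast. They consider regions of parameter space in which the model's Jacobian is close to the true one. Their Theorem 4.7 gives the number of extrema of the loss along a segment as $O(e^{\lambda T})$ for chaos and $O(\omega T)$ for limit cycles, where $T\propto K$ is the horizon. The theorem is stated as a growth law, and its argument aims at a lower bound. Under either reading, one may ask how far above linear the limit-cycle rate can be.

A model close to a limit cycle has no chaotic attractor nearby, so the usual source of roughness is absent. Its frequency, however, can be extremely sensitive to its parameters. We measure this sensitivity sharply and obtain:

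- matching bounds $\exp(\Theta(\epsilon N))$ per parameter on the number of deep minima (Theorem 4.5);
- the dependence of the rate on the regularity of the model, with one fixed family that exceeds every polynomial law (Theorem 4.6);
- matching bounds on the number of model evaluations needed for training, valid for any schedule of horizons (Theorem 4.8).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results with proof sketches, and Section 5 gives a condition under which training is easy despite the roughness. Complete proofs are in Appendix A.

## 2 Related works

Ribeiro et al. (2020) bound the Lipschitz constant of a rollout loss by $O(L^{2K})$ when the model is $L$-Lipschitz with $L>1$. In coordinates adapted to a limit cycle, this gives $e^{O(\epsilon K)}$. Mikhaeil et al. (2022) show that the Jacobians of a recurrent network on a quasi-periodic attractor grow subexponentially, without giving a rate. Doya (1992) and Eisenmann et al. (2023) connect abrupt changes of the loss to bifurcations. Samanta and Behera (2026) find empirically that rollout error on periodic wakes is accumulated phase drift.

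The frequency of a model is a rotation number, and the dependence of rotation numbers on parameters is a classical subject. Graczyk (1991) proves Hölder continuity for smooth families. Gorodetski and Kleptsyn (2024) prove a general log-Hölder bound, which in our problem again gives $e^{O(K)}$. Lang (2026) limits the Hölder exponent for a dense set of monotone $C^{1+a}$ families, and shows that the rotation number of a generic monotone $C^1$ family is not Hölder. We need the sharp modulus at a *prescribed* irrational rotation number.

To our knowledge, the earlier bounds on limit-cycle roughness left open the whole range between $K$ and $e^{O(\epsilon K)}$.

Several of our tools are standard. Lemma A.1 uses the graph transform (Hirsch et al., 1977). Lemma A.3 adapts Denjoy's distortion argument, and its exponent $1-a$ also occurs in Borichev's (2004) work on interval maps. Lemma A.5 builds on slow passage through a bottleneck (Pomeau and Manneville, 1980). The query lower bound ends with a hidden-bump argument (Nemirovsky and Yudin, 1983).

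## 3 Background and notation

### 3.1 Limit cycles

Let $X^t$ be a $C^\infty$ flow on $\mathbb R^D$, $D\ge2$, with an attracting hyperbolic periodic orbit. We use the period as the unit of time. The orbit is parametrized by $\gamma:\mathbb T=\mathbb R/\mathbb Z\to\mathbb R^D$, with $X^t(\gamma(s))=\gamma(s+t)$.

The map to be learned is $\phi=X^\alpha$, where $\alpha>0$ is the sampling step. Thus $K$ steps correspond to the horizon $T=\alpha K$. We write $V$ for the variance $\int\|\gamma-\int\gamma\|^2$ of the cycle.

### 3.2 The loss

For a model $f:\mathbb R^D\to\mathbb R^D$, let
$$
\mathcal L(f,K)=\int_{\mathbb T}\frac1K\sum_{k=1}^K\big\|f^k(\gamma(s))-\gamma(s+k\alpha)\big\|^2\,d\mu(s).
$$
The probability measure $\mu$ is arbitrary, so both empirical and population losses are covered. A forecast with an independent uniform phase has expected loss $2V$, which we call chance level. For a family of models we write $\mathcal L(\theta,K)=\mathcal L(f_\theta,K)$.

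### 3.3 Arithmetic of the sampling step

We assume that $\alpha$ is irrational, which is equivalent to ergodicity of the sampled cycle. Its convergents $p_i/q_i$ satisfy $|\alpha-p_i/q_i|\le1/(q_iq_{i+1})$ and $q_{i+2}\ge2q_i$. Given $K$, choose $i$ with $q_i\le\sqrt K<q_{i+1}$ and set
$$
q(K)=q_i,\qquad N=N_\alpha(K)=\min\{q_{i+1},\,K/q_i\}.
$$
Then $N=o(K)$ and $K\le N^2\le Kq_{i+1}/q_i$. Three cases are useful (see Khinchin, 1964, for the facts on continued fractions).

- The step $\alpha$ is **badly approximable** if $q_{i+1}/q_i$ is bounded, as for the golden mean. Then $N$ and $q(K)$ are both of order $\sqrt K$.
- For **almost every** $\alpha$, we have $q_{i+1}/q_i=O(\log^2q_i)$. Then $N=O(\sqrt K\log K)$ and $q(K)=\Omega(\sqrt K/\log^2K)$.
- At $K=q_iq_{i+1}$ we have $N=K/q_i$. Hence, for any $\psi(K)\to\infty$, a **Liouville** step with sufficiently fast-growing $q_i$ has $N\ge K/\psi(K)$ infinitely often.

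### 3.4 Conventions

We fix a depth $\eta\in(0,2V)$. Positive constants $c,C$ may change from line to line. They may depend on the flow, on $\alpha$, on the exponent $a$ below and on fixed tolerances such as $\eta$. They never depend on $\epsilon$, $K$, $\mu$ or the models.

"For small $\epsilon$ and large $K$" means for all $\epsilon\le\epsilon_0$ and $K\ge K_0(\epsilon)$, with thresholds independent of $\mu$ and the models.

## 4 Temporal horizons and limit-cycle loss landscapes

### 4.1 From the loss to the frequency of the model

For a $C^1$ map $e$, put $\|e\|_{1,0}=\sup|e|+\sup\|De\|$. For $0<a\le1$, put $\|e\|_{1,a}=\|e\|_{1,0}+[De]_a$, where $[\cdot]_a$ is the $a$-Hölder seminorm.

**Definition 4.1 (Bounded families).** A model $f$ is *$(\epsilon,a)$-bounded* if $\|f-\phi\|_{1,a}\le\epsilon$. An *$(\epsilon,a)$-bounded family* consists of such models $f_\theta$, $\theta\in[0,1]^P$, with
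$$\sup|f_\theta-f_{\theta'}|\le|\theta-\theta'|_\infty.$$
The family is *linear* if $f_\theta(x)=f_0(x)+b(x)\theta$ and the matrix $b(x)$ is injective at every point of the cycle.

Linear families describe the training of output weights. Their one-step loss is a strictly convex quadratic for every $\mu$.

The case $a=0$ expresses the Jacobian closeness that Vilimelis Aceituno et al. use in their proofs. Our examples also meet their literal definition, which asks that $\|f(x+\epsilon\vec r)-f(x)-\epsilon D\phi(x)\vec r\|<\epsilon^2$ for unit vectors $\vec r$ and points $x$ on the cycle. Indeed, if the state is scaled so that $\|D^2\phi\|<1$ near the cycle, every $(\epsilon/2,0)$-bounded model satisfies this inequality for small $\epsilon$.

**Definition 4.2 (Deep minima).** For a given family, $z_\eta(K)$ is the largest size of a set of local minimizers of $\mathcal L(\cdot,K)$ with the following property: every path in $[0,1]^P$ joining two of them reaches a loss at least $\eta$ above both.

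These are minima in the full parameter space. When $P=1$, $z_\eta$ is at most the number of extrema counted by Vilimelis Aceituno et al.

For small $\epsilon$, each bounded model has an attracting invariant circle near $\gamma$ (Lemma A.1). Let $\rho(f)$ be the rotation number of $f$ on that circle, and define
$$
\ell(y)=\int_{\mathbb T}\|\gamma(s+y)-\gamma(s)\|^2ds,\qquad \Lambda(y)=\int_0^1\ell(ty)\,dt .
$$
The function $\ell$ is even and $1$-periodic, with mean $2V$. Hence $\Lambda$ is Lipschitz, $\Lambda(0)=0$, $\Lambda(\pm1)=2V$, and $\Lambda(y)\to2V$ as $|y|\to\infty$.

**Proposition 4.3 (The loss measures frequency error).** Let $\beta>0$. For small $\epsilon$ and large $K$, every $(\epsilon,0)$-bounded model satisfies
$$
\big|\mathcal L(f,K)-\Lambda\big(K(\rho(f)-\alpha)\big)\big|\le\beta .
$$

*Proof sketch.* The phase of the model stays close to a rigid rotation by $\rho(f)$ for all time. Averaging over the fast rotation leaves only the slow drift. See Appendix A.1.

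**Proposition 4.4 (Resolution of the loss).** For small $\epsilon$ and large $K$, any two $(\epsilon,a)$-bounded models with $\sup|f-\hat f|\le\delta$ satisfy $|\mathcal L(f,K)-\mathcal L(\hat f,K)|<\eta$, where
$$
\delta=\begin{cases}
\exp(-C\epsilon N), & a=0,\\
\exp(-C\epsilon K^{(1-a)/2}), & 0<a<1,\ \alpha\text{ badly approximable},\\
K^{-1-C\epsilon}, & a=1,\ \alpha\text{ badly approximable}.
\end{cases}\tag{1}
$$
For almost every $\alpha$, the second line holds with an extra factor $\log^5K$ in the exponent.

*Proof sketch.* If two circle maps agree up to a phase error $1/q$ after $m$ steps, their frequencies agree up to $1/(qm)$. Accuracy $1/K$ therefore requires control of only about $q+K/q$ steps. The best convergent makes this $O(N)$. See Appendix A.2.

### 4.2 Loss landscape roughness

**Theorem 4.5 (Sharp roughness law).** For small $\epsilon$ and large $K$:

1. Every $(\epsilon,0)$-bounded family has $z_\eta(K)\le\exp(CP\epsilon N)$.
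2. For each $P\le D-1$, some $C^\infty$ linear $(\epsilon,0)$-bounded family has $z_\eta(K)\ge\exp(cP\epsilon N)$.

*Proof sketch.* Part 1 follows from Proposition 4.4 by a covering argument. For part 2, we make the phase pass through narrow bottlenecks. An offset of size $e^{-c\epsilon N}$ then changes the frequency by $1/K$, which takes the loss from nearly zero to chance level. The parameter moves the model's cycle transversally, through a region in which the offset oscillates. See Appendices A.3 and A.4.

For the golden mean the rate per parameter is $\exp(\Theta(\epsilon\sqrt K))$. For Liouville steps its exponent comes arbitrarily close to linear along a subsequence of horizons. The same oscillator can therefore have very different rates, depending only on how it is sampled.

The family in Theorem 4.5 depends on $K$. The next theorem gives a fixed family and identifies the regularity needed for a linear law.

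**Theorem 4.6 (Regularity and a fixed family).** Let $P\le D-1$ and let $\epsilon$ be small.

1. For $0<a<1$, there is a single linear $(\epsilon,a)$-bounded family such that
$$z_\eta(K)\ge\exp\big(cP\epsilon\,q(K)^{1-a}\big)\quad\text{for all large }K.$$
In particular, $z_\eta(K)\ge\exp(cP\epsilon K^{(1-a)/2})$ for infinitely many $K$, and for all large $K$ if $\alpha$ is badly approximable.
2. For $0<a<1$, badly approximable $\alpha$ and large $K$, every $(\epsilon,a)$-bounded family has $z_\eta(K)\le\exp(CP\epsilon K^{(1-a)/2})$.
3. For $a=1$, badly approximable $\alpha$ and large $K$, the largest value of $z_\eta(K)$ over $(\epsilon,1)$-bounded families lies between $(cK)^P$ and $K^{P(1+C\epsilon)}$.

For almost every $\alpha$, the bounds in terms of $K^{(1-a)/2}$ hold for all large $K$, up to powers of $\log K$ in the exponent.

*Proof sketch.* A Hölder bound on the Jacobian forbids sharp corners in the bottlenecks. We replace them by alternating stretches of contraction and expansion at rate $\epsilon q^{-a}$, each lasting a fixed fraction of $q$ steps. The constructions for different convergents fit into disjoint parts of parameter space. See Appendix A.4.

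**Remark 4.7.** Part 1 with $P=1$ shows that $O(\omega T)$ is not an upper bound on roughness, even for one segment of continuously differentiable models. Nor does the gradient admit a polynomial bound that is uniform in $\theta$. Indeed, $\int_0^1|\partial_\theta\mathcal L(\theta,K)|\,d\theta\ge2\eta(z_\eta(K)-1)$, whereas $|\partial_\theta\mathcal L(\theta,1)|\le2\epsilon$.

### 4.3 Learnability

Many minima do not by themselves prove that training is hard, since a learner may use other horizons or other losses. We therefore count evaluations of the model.

The learner knows the true system, $\mu$ and $K$. A *query* is a pair $(x,\theta)$. The answer is $f_\theta(x)$ together with all its existing derivatives in $(x,\theta)$. Queries may be adaptive and random. The learner *succeeds* if it outputs $\hat\theta$ with
$$\mathcal L(\hat\theta,K)<\min_\theta\mathcal L(\theta,K)+\eta.$$
Backpropagation through a rollout of length $k$ costs $k$ queries. Horizon curricula, teacher forcing and multiple shooting all fit this description.

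**Theorem 4.8 (Query complexity of training).** For small $\epsilon$ and large $K$:

1. A deterministic learner succeeds on every $(\epsilon,0)$-bounded family with $\exp(CP\epsilon N)$ queries.
2. For $P\le D-1$, a learner that succeeds with probability at least $1/2$ on every $C^\infty$ linear $(\epsilon,0)$-bounded family needs a budget of $\exp(cP\epsilon N)$ queries.

For badly approximable $\alpha$ and $0<a<1$, both statements hold for $(\epsilon,a)$-bounded families with $K^{(1-a)/2}$ in place of $N$.

*Proof sketch.* Grid search gives part 1. For part 2, keep just one of the minima from Theorem 4.5. A query can test only one of its possible locations. See Appendix A.5.

### 4.4 Limitations

The results are worst-case and asymptotic. Our lower bound becomes large only when $\epsilon N$ is large, so it does not conflict with the linear growth that Vilimelis Aceituno et al. observe at moderate horizons. Our upper bounds count minima of a fixed depth and say nothing about arbitrarily shallow ones. We do not match the constants in the exponents. For $a>0$, we do not determine the rate for Liouville steps.

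The example in Theorem 4.5 can be realized by a neural network. Approximate $f_0$ and $b$ in $C^1$ near the cycle by tanh networks with one hidden layer (Hornik, 1991), and pool their hidden units. Then $\theta$ moves only output weights, and the minima persist with any smaller depth. We do not bound the required width.

Finally, the hard families contain a good model but need not contain $\phi$. If a linear family contains $\phi$, minimizing the one-step loss finds it.

## 5 Practical insights

In the hard instances of Theorem 4.8, the frequency error never changes sign. A known sign change removes the difficulty, however rough the loss is.

**Proposition 5.1 (Bracketing the frequency).** Suppose the learner is given $\theta^-$ and $\theta^+$ in an $(\epsilon,0)$-bounded family with $\rho(f_{\theta^-})\le\alpha\le\rho(f_{\theta^+})$. For small $\epsilon$ and large $K$, it can find $\theta$ with $\mathcal L(\theta,K)\le\eta$ using $C\epsilon NK$ queries.

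*Proof sketch.* Bisect on the sign of the accumulated phase error. See Appendix A.6.

Two precautions follow for oscillatory data. Controlling second derivatives of the model's error limits the number of deep minima, by Theorem 4.6(3). A parameter that can make the model run either fast or slow permits calibration with $o(K^2)$ evaluations.

## 6 Conclusion and outlook

Near a limit cycle, accurate values and Jacobians still allow stretched-exponential roughness and training cost, and they allow nothing worse for typical sampling steps. The rate depends on the arithmetic of the sampling step and on the regularity of the model. Finding the corresponding rate for networks of a fixed size remains open.

## A Proofs

**Circle maps.** A *circle map* is an increasing homeomorphism $F$ of $\mathbb R$ with $F(s+1)=F(s)+1$. We write $R_\alpha(s)=s+\alpha$. The rotation number $\rho=\rho(F)=\lim_k F^k(s)/k$ satisfies $|F^k(s)-s-k\rho|\le1$. It is nondecreasing in $F$ and continuous in the uniform norm (Katok and Hasselblatt, 1995, Ch. 11). The function $h(s)=\limsup_k(F^k(s)-k\rho)$ is therefore nondecreasing and satisfies
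$$
h(s+1)=h(s)+1,\qquad h\circ F=h+\rho,\qquad |h(s)-s|\le1.\tag{2}
$$
We do not need $h$ to be continuous, and $\rho$ may be rational.

**Coordinates.** There is a smooth chart $\Xi:\mathbb T\times B\to\mathbb R^D$, where $B\subset\mathbb R^{D-1}$ is a closed ball about $0$ and $\Xi(s,0)=\gamma(s)$, in which
$$
\phi(s,v)=(s+\alpha,\Phi(s,v)),\quad\Phi(s,0)=0,\quad\|\partial_v\Phi\|\le\kappa<1,\quad\|\partial_s\Phi\|\le\tfrac{1-\kappa}4 .
$$
To obtain it, let $s$ be the asymptotic phase, which is smooth near a hyperbolic cycle (Guckenheimer, 1975). The stable bundle along the cycle is orientable and hence trivial. The map $D\phi$ strictly contracts the metric $\int_0^\infty\|DX^tw\|^2dt$ on this bundle. Let $v$ be the tubular coordinate given by an orthonormal frame for that metric, and shrink $B$.

### A.1 The loss measures frequency error

**Lemma A.1.** Let $0\le a\le1$ and let $\epsilon$ be small. Each $(\epsilon,a)$-bounded model $f$ has a unique invariant $1$-Lipschitz graph $v=g(s)$ in the chart. The induced circle map $F$ has the following properties.

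1. $\|F-R_\alpha\|_{1,a}\le C\epsilon$.
2. If $(s_k,v_k)$ is the lifted orbit of $(s_0,0)$, there is $s^*$ with $|s_k-F^k(s^*)|+|v_k|\le C\epsilon$ for all $k\ge0$.
3. For two such models, $\sup|F-\hat F|\le C\sup|f-\hat f|$.

We define $\rho(f)=\rho(F)$.

*Proof.* In the chart, $f=(s+\alpha+A(s,v),\Psi(s,v))$ with $\|A\|_{1,a}+\|\Psi-\Phi\|_{1,a}\le C\epsilon$, and $f$ maps $\mathbb T\times B$ into itself.

For a $1$-Lipschitz $g:\mathbb T\to B$, let $F_g(s)=s+\alpha+A(s,g(s))$. Both $F_g$ and its inverse are $(1+C\epsilon)$-Lipschitz. The image of the graph of $g$ is the graph of $\mathcal Gg=\Psi(\cdot,g(\cdot))\circ F_g^{-1}$, which is again $1$-Lipschitz.

Put $\kappa_1=(1+\kappa)/2$. If $f(s,v)=(s',v')$, comparison with the image of $(s,g(s))$ gives
$$
|v'-\mathcal Gg(s')|\le|\Psi(s,v)-\Psi(s,g(s))|+|F_g(s)-s'|\le\kappa_1|v-g(s)|.\tag{3}
$$
Thus $\mathcal G$ is a contraction in the uniform norm. Its fixed point $g$ has $\sup|g|\le C\epsilon$, because $\sup|\mathcal G0|\le C\epsilon$.

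Apply (3) to the points of the invariant graph $\hat g$ of $\hat f$, and compare their images under $f$ and $\hat f$. This gives $\sup|\hat g-g|\le\kappa_1\sup|\hat g-g|+C\sup|f-\hat f|$, which proves part 3.

For part 1, let $\varpi$ be a concave modulus of continuity of $(DA,D\Psi)$, taking $\varpi(t)=Ct^a$ if $a>0$. For any $C^1$ graph $g_1$ with $|g_1'|\le1$,
$$
(\mathcal Gg_1)'\circ F_{g_1}=\frac{\partial_s\Psi+\partial_v\Psi\,g_1'}{1+\partial_sA+\partial_vA\,g_1'}.
$$
The right side is $(\kappa+C\epsilon)$-Lipschitz in $g_1'$ and $C$-Lipschitz in $(DA,D\Psi)$. So if $g_1'$ has modulus $C_1\varpi$, then $(\mathcal Gg_1)'$ has modulus $(\kappa_1C_1+C)\varpi$. The derivatives of all the iterates $\mathcal G^n0$ therefore have modulus $C\varpi/(1-\kappa_1)$. By Arzelà–Ascoli, $g$ is $C^1$ and $g'$ has the same modulus. Part 1 follows from $F-R_\alpha=A(\cdot,g(\cdot))$.

For part 2, inequality (3) gives $|v_k-g(s_k)|\le C\epsilon\kappa_1^k$, and hence $|s_{k+1}-F(s_k)|\le C\epsilon\kappa_1^k$. For small $\epsilon$, the product $\kappa_1\operatorname{Lip}(F^{-1})$ is at most $(1+\kappa_1)/2<1$. So $F^{-k}(s_k)$ converges to some $s^*$, and
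$$
|F^k(s^*)-s_k|\le\sum_{j\ge k}\operatorname{Lip}(F^{-1})^{j+1-k}\,|s_{j+1}-F(s_j)|\le C\epsilon.\qquad\square
$$

**Proof of Proposition 4.3.** Fix $\xi>0$. We first show that, for small $\epsilon$,
$$
|F^k(s)-s-k\rho|\le2\xi\quad\text{for all }s\text{ and }k.\tag{4}
$$
Choose integers $m\ge1$ and $p$ with $\xi_0=m\alpha-p\in(0,\xi)$, and put $G=F^m-p$. By Lemma A.1 and (2), both $G(s)-s$ and $h(G(s))-h(s)$ are within $Cm\epsilon$ of $\xi_0$. Take $\epsilon$ so small that $Cm\epsilon\le\xi_0/2$.

For $s\le s'\le s+1$, there is $0\le j\le2/\xi_0$ with $G^j(s)\le s'\le G^{j+1}(s)$. Both $s'-s$ and $h(s')-h(s)$ then lie within $(j+1)Cm\epsilon$ of the interval $[j\xi_0,(j+1)\xi_0]$. So the periodic function $h-\mathrm{id}$ has oscillation at most $2\xi$ for small $\epsilon$. Now (4) follows from
$$F^k(s)-s-k\rho=(h-\mathrm{id})(s)-(h-\mathrm{id})(F^k(s)).$$

Put $d=\rho-\alpha$, so that $|d|\le C\epsilon$, and let $E(s,y)=\|\gamma(s+y)-\gamma(s)\|^2$. By (4) and Lemma A.1(2), the squared error at step $k$ is $E(s+k\alpha,kd)+O(\xi+\epsilon)$.

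The rotation by $\alpha$ is uniquely ergodic, and the functions $E(\cdot,y)$ form a compact family. So there is $n$ with
$$
\Big|\frac1n\sum_{k<n}E(s+k\alpha,y)-\ell(y)\Big|\le\xi\quad\text{for all }s,y.
$$
Split $\{1,\dots,K\}$ into blocks of length $n$ and a remainder. On each block, $kd$ varies by at most $Cn\epsilon$. Uniformly in $s$, the mean squared error is therefore
$$
\frac1K\int_0^K\ell(td)\,dt+O\big(\xi+n\epsilon+n/K\big).
$$
The first term is $\Lambda(Kd)$. Choose $\xi$, then $\epsilon$, then $K$, and integrate against $\mu$. $\square$

### A.2 Resolution of the loss

**Lemma A.2.** Let $F$ and $G$ be circle maps, let $1\le q\le m$ be integers, and suppose that $\Delta=\max_{0\le k\le m}\operatorname{Lip}(F^k)$ is finite. Suppose that every open interval of length greater than $\zeta$ contains a point $j\rho(F)+n$ with $0\le j<q$ and $n\in\mathbb Z$. If $\sup|F-G|<(m\Delta)^{-2}$, then $|\rho(G)-\rho(F)|\le\zeta/m$.

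*Proof.* Let $h$ and $\rho$ belong to $F$, and suppose that $h(y)-h(x)>\zeta$. For any $z$, the interval $(h(z)-h(y),\,h(z)-h(x))$ contains some $j\rho+n$ as in the hypothesis. By (2),
$$h(F^j(x)+n)<h(z)<h(F^j(y)+n),$$
so $z\in F^j([x,y])+n$. Thus the $q$ intervals $F^j([x,y])$ cover the circle, and $y-x\ge1/(q\Delta)$.

A telescoping sum gives $|G^m(s)-F^m(s)|\le m\Delta\sup|F-G|<1/(q\Delta)$. By the preceding paragraph, $|h(G^m(s))-h(s)-m\rho|\le\zeta$ for all $s$. Sum this along an orbit of $G^m$ and use $|h-\mathrm{id}|\le1$. $\square$

**Lemma A.3.** Let $0<a\le1$, and let $F$ be a $C^1$ circle map with $F'>0$ and $[\log F']_a<\infty$. If $\gcd(p,q)=1$ and $|\rho(F)-p/q|\le L/q^2$, then
$$
\sup|\log(F^q)'|\le(4L+3)\,[\log F']_a\,q^{1-a}.
$$

*Proof.* Given $x$ and $y$, choose $l$ such that $h(y)-h(x)+lp/q$ is within $1/q$ of an integer. Let $\pi(j)=(j+l)\bmod q$ for $0\le j<q$. Since $|\pi(j)-j|<q$, there are integers $n_j$ with
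$$|h(F^{\pi(j)}(y)+n_j)-h(F^j(x))|\le(L+1)/q.$$
Let $I_j$ be the interval with endpoints $F^j(x)$ and $F^{\pi(j)}(y)+n_j$.

If $z+n\in I_j$ for an integer $n$, monotonicity of $h$ gives $|h(z)-h(x)+n-jp/q|\le(2L+1)/q$. The numbers $n-jp/q$ are distinct elements of $q^{-1}\mathbb Z$. So for each $z$ there are at most $4L+3$ such pairs $(j,n)$. Integrating over $z\in[0,1]$ gives $\sum_j|I_j|\le4L+3$.

By the chain rule and concavity of $t^a$,
$$
|\log(F^q)'(x)-\log(F^q)'(y)|\le[\log F']_a\sum_j|I_j|^a\le(4L+3)[\log F']_a\,q^{1-a}.
$$
Finally, the mean value theorem provides $y$ with $(F^q)'(y)=1$. $\square$

**Lemma A.4.** Fix $Y\ge1$ and $\xi\in(0,1)$. With a suitable $C$ in (1), the following holds for small $\epsilon$ and large $K$. If $f$ and $\hat f$ are $(\epsilon,a)$-bounded, $|\rho(f)-\alpha|\le Y/K$ and $\sup|f-\hat f|\le\delta$, then $|\rho(f)-\rho(\hat f)|\le\xi/K$.

*Proof.* One of the two convergents in the definition of $N$, say $p/q$, has $q\le N$ and $K/q\le N$. For $0\le j<q$, the point $j\rho(f)$ is within $1/q+qY/K$ of $jp/q$. The density hypothesis of Lemma A.2 therefore holds with
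$$\zeta=3/q+2qY/K\le5YN/K.$$
Take $m=\lceil5YN/\xi\rceil$. By Lemmas A.1(3) and A.2, it suffices to have $\delta\le c(N\Delta)^{-2}$.

For $a=0$, we have $\Delta\le(1+C\epsilon)^m\le e^{C\epsilon N}$.

For $a>0$, each convergent with $q_i\le m$ satisfies the hypothesis of Lemma A.3 with $L=1+Ym^2/K\le CN^2/K$. The greedy algorithm writes each $k\le m$ as a sum of such denominators, using $q_i$ at most $q_{i+1}/q_i$ times. Since $[\log F']_a\le C\epsilon$,
$$
\log\Delta\le C\epsilon\,\frac{N^2}K\sum_{q_i\le m}\frac{q_{i+1}}{q_i}\,q_i^{1-a}.
$$
The denominators grow at least geometrically. For badly approximable $\alpha$, the right side is therefore at most $C\epsilon K^{(1-a)/2}$ if $a<1$, and at most $C\epsilon\log K$ if $a=1$. For almost every $\alpha$ and $a<1$, it is at most $C\epsilon K^{(1-a)/2}\log^5K$ by Section 3.3.

When $a<1$, the factor $cN^{-2}$ is absorbed into the exponential for large $K$. When $a=1$, it gives the factor $K^{-1}$ in (1). $\square$

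**Proof of Proposition 4.4.** Choose $Y$ with $|\Lambda(y)-2V|\le\eta/8$ for $|y|\ge Y$, and choose $\xi$ with $\xi\operatorname{Lip}(\Lambda)\le\eta/4$. Either both rotation numbers are farther than $Y/K$ from $\alpha$, or Lemma A.4 applies to the two models in some order. In both cases the corresponding values of $\Lambda$ differ by at most $\eta/4$. Apply Proposition 4.3 with $\beta=\eta/4$. $\square$

### A.3 Models with a sensitive frequency

Let $\gcd(p,q)=1$ and $0<\lambda<1$. Let $w_j$, $j\in\mathbb Z$, be functions on $[-\frac12,\frac12]$ with
$$w_{j+q}=w_j,\qquad w_j(0)=0,\qquad w_j(\pm\tfrac12)=\tfrac12,\qquad\lambda\operatorname{Lip}(w_j)<1.$$
The following formula then defines a circle map:
$$
F(s)=s+\frac pq+\frac\lambda q\,w_j(y)\qquad\text{when } s\equiv\frac{jp+y}q\pmod1,\quad|y|\le\tfrac12.\tag{5}
$$
Call $j$ *outgoing* if $w_j(y)\ge y$ on $[0,\frac12]$. Call it *incoming* if $w_j(y)\ge-y$ on $[-\frac12,0]$.

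**Lemma A.5 (Bottlenecks).** Suppose that any $6n$ consecutive integers contain a run of $n$ outgoing indices and a run of $n$ incoming indices. Then, for $t=(1+\lambda)^{1-n}$,
$$
\rho(F)=\frac pq,\qquad\rho(F+t)\ge\frac pq+\frac1{12nq}.
$$

*Proof.* The first claim follows from $F^q(0)=p$.

Write an orbit of $F+t$, up to an integer translation, as $s_k=((j+k)p+y_k)/q$. Whenever $|y_k|\le\frac12$,
$$y_{k+1}\ge y_k+\lambda w_{j+k}(y_k)+t.$$
The increasing map $F+t$ advances each point of $(2q)^{-1}\mathbb Z$ by at least $p/q$. So once $y_k$ is at least a given multiple of $\frac12$, it remains so.

Start from $y_0=0$, and suppose that $y_{6n}<\frac12$. Then $0\le y_k<\frac12$ for all $k\le6n$. The first step of an outgoing run gives $y\ge t$, and each later step multiplies $y$ by at least $1+\lambda$. The run ends with $y\ge t(1+\lambda)^{n-1}=1$, a contradiction.

Start instead from $y_0=-\frac12$, and suppose that $y_{6n}<0$. Then $-\frac12\le y_k<0$ for all $k\le6n$. During an incoming run, $y_{k+1}\ge(1-\lambda)y_k+t$. The run ends with $y\ge t-\frac12(1-\lambda)^n>0$, again a contradiction.

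Hence
$$(F+t)^{6n}(s)\ge s+\frac{6np}q+\frac1{2q}\qquad\text{for every }s\in(2q)^{-1}\mathbb Z.$$
The right side lies in the same lattice, so the inequality can be iterated. $\square$

**Lemma A.6 (A frequency switch).** Let $0\le a<1$ and $q=q(K)$. Put $H=N$ if $a=0$, and $H=q^{1-a}$ if $a>0$. For small $\sigma>0$ and large $K$, there are $u_0\in C^\infty(\mathbb T)$ and $\tau\in\mathbb R$ such that
$$
\rho(R_\alpha+u_0)=\alpha,\qquad|\rho(R_\alpha+u_0+\tau)-\alpha|=\frac1K,\qquad|\tau|\le\bar\tau:=e^{-c\sigma H}.
$$
Moreover, $\sup|u_0^{(k)}|\le C\sigma q^{k-1-a}$ for $k=0,1$, and also for $k=2$ if $a>0$. In particular, $\|u_0\|_{1,a}\le C\sigma$.

*Proof.* Let $p/q$ be the convergent with denominator $q$. Conjugating by $s\mapsto-s$ if necessary, we may assume that $\alpha>p/q$. Both $\alpha-p/q$ and $1/K$ are at most $1/(qN)$, so
$$
\frac pq<\alpha<\alpha+\frac1K\le\frac pq+\frac2{qN}.\tag{6}
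$$
We use (5) with $\lambda=\sigma q^{-a}$.

If $a=0$, take $w_j(y)=|y|$ and $n=\lfloor N/24\rfloor$. Every index is both outgoing and incoming.

If $a>0$, take $n=\lfloor q/24\rfloor$. Fix a smooth $w$ with $w(0)=0$, with $w(y)\ge y$ on $[0,\frac12]$, and with $w=\frac12$ near both endpoints. For $0\le j<q$, put $w_j(y)=w(y)$ if $\lfloor j/n\rfloor$ is even, and $w_j(y)=w(-y)$ otherwise. Then $F$ is smooth. Any $6n$ consecutive integers include $3n$ consecutive ones within a single period. These include two adjacent complete blocks of length $n$, one outgoing and one incoming.

In both cases $n\le N/24$ and $t=(1+\lambda)^{1-n}\le e^{-c\sigma H}$. Lemma A.5 and (6) give $\rho(F)<\alpha$ and $\rho(F+t)\ge\alpha+1/K$.

If $a>0$, let $\tilde F=F$. If $a=0$, mollify $F-\mathrm{id}$ to obtain a smooth $\tilde F$ with $|\tilde F-F|\le t$ and $|\tilde F'-1|\le\lambda$. By monotonicity and continuity of $\rho$, there are $t_0,t_1\in[-t,2t]$ with
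$$\rho(\tilde F+t_0)=\alpha,\qquad\rho(\tilde F+t_1)=\alpha+1/K.$$
Set $u_0=\tilde F+t_0-R_\alpha$ and $\tau=t_1-t_0$. Then $|\tau|\le3t\le\bar\tau$, after decreasing $c$.

The derivative bounds follow from (5). Since $a<1$ and $q\to\infty$, we also have $\sup|u_0|\le q^{-2}+C\lambda/q+3t\le C\sigma q^{-1-a}$ for large $K$. The Hölder bound follows from $[u_0']_a\le2(\sup|u_0'|)^{1-a}(\sup|u_0''|)^a$. $\square$

The next lemma realizes a nonlinear family of circle maps by a linear family of models.

**Lemma A.7 (Linear realization).** Let $0\le a<1$ and $P\le D-1$. For small $\epsilon$, there is $r=r(\epsilon)\in(0,1)$ with the following property. For each $u:\mathbb T\times\mathbb R^P\to\mathbb R$ with $\|u\|_{1,a}\le c\epsilon$, there is a linear $(\epsilon,a)$-bounded family whose circle maps are
$$F_\theta(s)=s+\alpha+u(s,r\theta).$$
The family is smooth if $u$ is, and it equals $\phi$ outside the chart. Its value at $\Xi(s,v)$ depends on $u$ only through $u(s,v_1,\dots,v_P)$.

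*Proof.* Identify $\mathbb R^P$ with the first $P$ coordinates of $\mathbb R^{D-1}$, and let $u$ ignore the other coordinates. Taylor expansion gives
$$
\Xi(s+\alpha,v)-\phi(\Xi(s,v))=M(s)v+Q(s,v).
$$
Here $Q$ is smooth and vanishes to second order at $v=0$. The matrix $M(s)=\partial_v\Xi(s+\alpha,0)\,(I-\partial_v\Phi(s,0))$ is injective, because $\kappa<1$.

Let $\chi$ be a smooth compactly supported function equal to $1$ on $[0,1]^{D-1}$. Fix $r_1$ such that $\chi(\cdot/r_1)$ is supported in the interior of $B$. For $r\le r_1$, define
$$
\begin{aligned}
f_\theta(\Xi(s,v))={}&\phi(\Xi(s,v))+\chi(v/r)\,Q(s,v)\\
&+\chi(v/r_1)\Big[\Xi\big(s+\alpha+u(s,v),v\big)-\Xi(s+\alpha,v)+rM(s)\theta\Big],
\end{aligned}
$$
and let $f_\theta=\phi$ outside the chart.

The term $\chi(v/r)Q$ has derivatives of orders $0,1,2$ of sizes $O(r^2)$, $O(r)$, $O(1)$. So its norm $\|\cdot\|_{1,a}$ is $O(r^{1-a})$. The last term has norm $O(\|u\|_{1,a}+r)$ and is $O(r)$-Lipschitz in $\theta$. Taking $r^{1-a}=c\epsilon$ with $c$ small gives a linear $(\epsilon,a)$-bounded family.

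At $v=r\theta$ both cutoffs equal $1$, and the formula reduces to $\Xi(s+\alpha+u(s,r\theta),r\theta)$. The constant graph $v=r\theta$ is thus invariant. By uniqueness, it is the graph of Lemma A.1. $\square$

### A.4 Loss landscape roughness

In the lower bounds we apply Proposition 4.3 with $\beta=(2V-\eta)/2$. It gives
$$
\rho(f)=\alpha\ \Rightarrow\ \mathcal L(f,K)\le\beta,\qquad\quad|\rho(f)-\alpha|=1/K\ \Rightarrow\ \mathcal L(f,K)\ge\beta+\eta.\tag{7}
$$
Fix a smooth $\mathbb Z^P$-periodic function $W:\mathbb R^P\to[0,1]$ that vanishes at the center of the unit cube and equals $1$ near its boundary.

**Proof of Theorem 4.5.** For part 1, divide $[0,1]^P$ into $\lceil1/\delta\rceil^P$ equal cubes. By Proposition 4.4, any two loss values on the same cube differ by less than $\eta$. Each cube therefore contains at most one of the minimizers in Definition 4.2.

For part 2, take the switch of Lemma A.6, with $\sigma$ a sufficiently small constant multiple of $\epsilon$. Put $J=\lfloor\bar\tau^{-1/3}\rfloor$ and
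$$
u(s,v)=u_0(s)+\tau W(Jv/r).\tag{8}
$$
The second term has $C^2$ norm $O(\bar\tau^{1/3}r^{-2})$, which tends to $0$ as $K\to\infty$. So Lemma A.7 gives a smooth linear family with $F_\theta=R_\alpha+u_0+\tau W(J\theta)$.

Divide $[0,1]^P$ into $J^P$ equal cells. By (7), the loss is at most $\beta$ at the center of each cell and at least $\beta+\eta$ on its boundary. Each cell thus has an interior minimizer with loss at most $\beta$. Every path between two of these minimizers crosses a cell boundary. Hence $z_\eta(K)\ge J^P\ge\exp(cP\epsilon N)$. $\square$

**Proof of Theorem 4.6.** All the upper bounds follow from Proposition 4.4 by the same covering argument.

For part 1, take $\sigma$ as above. For $i\ge i_0$, let $u_i,\tau_i,\bar\tau_i$ be given by Lemma A.6 at horizon $q_i^2$, and put $J_i=\bar\tau_i^{-1/3}$.

Since $\sum1/q_i<\infty$, for large $i_0$ there are disjoint cubes $U_i\subset(0,r)^P$ of side $1/q_i$. Let $\chi_i$ be rescaled copies of one smooth bump function, such that $\chi_i$ is supported inside $U_i$ and equals $1$ on the concentric cube $U_i'$ of half the side. Define
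$$
u(s,v)=\sum_{i\ge i_0}\chi_i(v)\big[u_i(s)+\tau_iW(J_iv)\big].
$$

For large $i_0$, the $C^2$ norm of $\tau_iW(J_iv)$ is at most $\sigma q_i^{-1-a}$. So the derivatives of order $k\le2$ of the $i$-th summand are bounded by $C\sigma q_i^{k-1-a}$. The series therefore converges in $C^1$, and each summand has norm $\|\cdot\|_{1,a}$ at most $C\sigma$. The supports are disjoint, so any pair of points meets at most two of them. Hence $\|u\|_{1,a}\le C\sigma$, and Lemma A.7 gives one linear family, independent of $K$.

Now let $K$ be large, with $q(K)=q_i$. Since $K\ge q_i^2$, there is $\nu\in(0,1]$ with
$$|\rho(R_\alpha+u_i+\nu\tau_i)-\alpha|=1/K.$$
The cube $U_i'$ contains at least $(J_i/(2q_i)-2)^P$ complete period cells of $W(J_iv)$. In each cell, consider the set $\{v:W(J_iv)<\nu\}$. It is open, contains the center, and avoids the boundary of the cell. On its own boundary, $W(J_iv)=\nu$.

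By (7), with $v=r\theta$, each of these sets contains a local minimizer with loss at most $\beta$, and the loss on its boundary is at least $\beta+\eta$. Thus $z_\eta(K)\ge\exp(cP\epsilon q_i^{1-a})$. The forms of this bound in terms of $K$ follow from Section 3.3 and from taking $K=q_i^2$.

For the lower bound in part 3, let $\chi_*$ be a smooth compactly supported function equal to $1$ near the cycle. With $J=\lfloor cK\rfloor$, put
$$f_\theta=\phi+\chi_*\cdot\big(X^{\alpha+W(J\theta)/K}-\phi\big).$$
Then $\|f_\theta-\phi\|_{1,1}=O(1/K)$, and the family is $1$-Lipschitz in $\theta$ if $c$ is small. Its rotation number is $\alpha+W(J\theta)/K$, so (7) gives $z_\eta(K)\ge J^P$. This last family is not linear. $\square$

### A.5 Query complexity

**Proof of Theorem 4.8.** For part 1, apply Proposition 4.4 with $\eta/2$ in place of $\eta$, and take a grid of spacing at most $\delta$. At each grid point, compute the mean squared error of one rollout from $\gamma(0)$. Output the grid point with the smallest value.

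Proposition 4.3 with $\beta=\eta/16$ applies both to $\mu$ and to a point mass. So each computed value is within $\eta/8$ of the loss, and the output is within $\eta/2+\eta/4$ of the minimum. The cost is at most $K(2+1/\delta)^P$, which has the stated form.

For part 2, start from (8). For each of the $J^P$ cells $S$ of $[0,1]^P$, define a smooth function $W_S$ on $\mathbb R^P$ that equals $W(J\,\cdot)$ on $S$ and equals $1$ elsewhere. Let $f^S$ be the family that Lemma A.7 associates with $u_0(s)+\tau W_S(v/r)$. Let $f^\varnothing$ be the family associated with $u_0(s)+\tau$.

By (7), a successful output for $f^S$ must lie in the interior of $S$. By Lemma A.7, the families $f^S$ and $f^\varnothing$ agree for all $\theta$ outside the closed set
$$
Z_S=\big\{\Xi(s,v):(v_1,\dots,v_P)/r\in\operatorname{supp}(1-W_S)\big\}.
$$
These sets are pairwise disjoint.

Fix the random seed of a learner with budget $n$, and run it on $f^\varnothing$. There are at most $n+1$ cells $S$ for which either a queried state lies in $Z_S$ or the output lies in the interior of $S$. For every other $S$, the run on $f^S$ is identical, and it fails.

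Averaging over the seed and a uniformly chosen $S$, the success probability is at most $(n+1)/J^P$. Hence
$$n\ge J^P/2-1\ge\exp(cP\epsilon H).$$
This argument applies to every $0\le a<1$, with $H$ as in Lemma A.6. For $a=0$ we have $H=N$. For $a>0$ and badly approximable $\alpha$, we have $H\ge cK^{(1-a)/2}$. $\square$

### A.6 Bracketing the frequency

**Proof of Proposition 5.1.** Choose $\xi\in(0,1)$ with $\Lambda\le\eta/2$ on $[-3\xi,3\xi]$. By Lemma A.1(2), the lifted phase of a rollout started on the cycle satisfies $|s_n-s_0-n\rho|\le2$. A rollout of length $\lceil2K/\xi\rceil$ therefore estimates $\rho$ to within $\xi/K$.

Compute this estimate at the midpoint of the segment from $\theta^-$ to $\theta^+$. If it is within $2\xi/K$ of $\alpha$, stop. Then $K|\rho-\alpha|\le3\xi$, and Proposition 4.3 with $\beta=\eta/2$ bounds the loss by $\eta$. Otherwise the sign of $\rho-\alpha$ at the midpoint is known, and we keep the half of the segment that still brackets $\alpha$.

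By Lemma A.1(3), $\rho(f_\theta)$ is continuous in $\theta$. So every retained segment contains a parameter with $\rho=\alpha$. Once its length is at most $\delta=e^{-C\epsilon N}$, Lemma A.4 gives $|\rho-\alpha|\le\xi/K$ at the midpoint, and the procedure stops. There are at most $C\epsilon N$ rounds, each using $O(K)$ queries. $\square$
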